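# Efron–Stein Inequalities and Sharp Constants for Variable Importance in Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance of a set of covariates for a conditional quantile is the increase in pinball risk caused by deleting them. For the conditional mean with independent covariates, single-covariate importances bound the importance of every group and every Shapley value. We ask whether the same is true at a quantile level $\tau$. We first show that it fails completely under heteroscedasticity: every strictly increasing set function vanishing at the empty set is exactly the importance function of a Gaussian model with independent uniform covariates. Second, for location models we find the optimal constant for Shapley values under every continuous noise law with interval support. For log-concave noise, the dimension-free constant is $1/\tau_*$, where $\tau_*=\min(\tau,1-\tau)$. Finally, we show that the constant for groups is smaller by a logarithmic factor. Without noise we compute it for every group size, and its supremum is $(1-\tau_*)/(\tau_*\log(1/\tau_*))$. For every log-concave noise law, this value remains optimal up to a relative error that is exponentially small in $1/\tau_*$.

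## 1 Introduction

Quantile regression is used when the tail of a response matters more than its average. Quantile regression forests (Meinshausen, 2006) estimate such tails without a parametric model, but do not say which covariates are needed. Nakamura and Shiraishi (2025) measure this by $V_\tau(S)$, the increase in optimal pinball risk when the covariates in $S$ are removed, and study its estimation by forests. They record that $V_\tau$ is non-negative, vanishes at the empty set and is monotone. They also name Shapley values as a direction for further work.

Each set $S$ requires a new forest, so it is natural to estimate only the $p$ numbers $V_\tau(\{j\})$. This leads to the question studied here. *If several independent covariates are each unimportant for a quantile, are they unimportant together, and are their Shapley values small?*

For squared loss the answer is yes, with constant one. Group importance is subadditive by the Efron–Stein inequality (Efron and Stein, 1981), and a Shapley value is at most the corresponding single-covariate importance (Owen, 2014). Both facts come from an orthogonal decomposition that the pinball loss lacks. In sensitivity analysis, normalized versions of $V_\tau$ are known as quantile oriented indices (Fort et al., 2016). Elie-Dit-Cosaque and Maume-Deschamps (2021) introduced their Shapley values. They also observed that the usual ordering of first-order and total indices holds in additive noise-free models but can fail otherwise. To our knowledge, the size of such failures has not been determined.

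We answer the question in three parts.

First, we show that the three properties listed by Nakamura and Shiraishi are essentially the only general ones. Every strictly increasing set function vanishing at the empty set equals $V_\tau$ in some model with independent covariates that satisfies their conditions on the data.

Second, we consider location models $Y=g(X)+\varepsilon$ with arbitrary $g$. We give the optimal constant with which $V_\tau(\{j\})$ bounds the contribution of $X_j$ to any submodel, and the optimal constant for its Shapley value. We also show that log-concavity of the noise characterizes subadditivity in additive models.

Third, we prove inequalities of the form $V_\tau(S)\le K\sum_{j\in S}V_\tau(\{j\})$. Put $\tau_*=\min(\tau,1-\tau)$.

- Without noise, the optimal constant for groups of size $k$ is $k^{-1}\sum_{i=0}^{k-1}\tau_*^{-i/k}$. At the median it increases to $1/\log 2$.
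- With log-concave noise, the optimal dimension-free constant lies between two explicit bounds that merge exponentially fast in the tails. At $\tau=0.95$ both round to $6.342$.

Section 2 sets up the notation and studies importance as a function of the quantile level. Section 3 treats general heteroscedastic models. Section 4 gives the inequalities and a consequence for forests. Section 5 discusses related work and the remaining gap. The longer proofs are in the appendices.

## 2 Preliminaries and Definitions

Let $X=(X_1,\dots,X_p)$ be covariates and let $Y$ be an integrable response. Write $[p]=\{1,\dots,p\}$. For $\tau\in(0,1)$, the pinball loss and its risk are
$$
\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\}),\qquad \mathcal R_\tau(h)=\mathbb E\,\rho_\tau(Y-h(X)).
$$

### 2.1 Variable Importance and Shapley Values

Let $\mathcal G_{-S}$ be the set of measurable functions of $X_{-S}=(X_j)_{j\notin S}$.

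**Definition 1 (Variable Importance).** The importance of $S\subset[p]$ is
$$
V_\tau(S)=\inf_{h\in\mathcal G_{-S}}\mathcal R_\tau(h)-\inf_h\mathcal R_\tau(h).
$$
We abbreviate $V_\tau(\{j\})$ to $V_\tau(j)$. The Shapley value $\mathrm{Sh}_\tau(j)$ is the mean of $V_\tau(S\cup\{j\})-V_\tau(S)$ when $S$ is the set of predecessors of $j$ in a uniformly random ordering of $[p]$.

Reversing the ordering shows that $\mathrm{Sh}_\tau(j)$ is also the average reduction in risk from adding $X_j$ to the model.

### 2.2 Assumptions

**Assumption 1 (Independence).** The covariates $X_1,\dots,X_p$ are independent.

Some restriction on dependence is needed even for the mean, since two copies of one covariate each have importance zero.

**Assumption 2 (Location Model).** We have $Y=g(X)+\varepsilon$, where $g(X)$ and $\varepsilon$ are integrable and $\varepsilon$ is independent of $X$. The distribution function $F$ of $\varepsilon$ is continuous, and strictly increasing on $\{0<F<1\}$.

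We write $Q=F^{-1}$. The noise is *log-concave* if it has a log-concave density $f$. Gaussian, logistic, Laplace, exponential and uniform noise are examples. Define
$$
\Lambda(z,t)=\int_0^t\{F(z+r)-F(z)\}\,dr\ge0,\qquad L_u(t)=\Lambda(Q(u),t).
$$
The function $L_u$ is convex and vanishes only at zero. It is the excess risk of missing the $u$-quantile of the noise by $t$.

### 2.3 Importance as a Function of the Quantile Level

Our inequalities concern one level $\tau$, but their proofs compare different levels.

**Lemma 1 (Concavity).** *Under Assumption 2,*
$$
V_u(S)=\inf_{h\in\mathcal G_{-S}}\mathbb E\,L_u(h(X)-g(X)).\tag{1}
$$
*If the noise is log-concave, then $u\mapsto L_u(t)$ and $u\mapsto V_u(S)$ are concave on $(0,1)$ for every $t$ and $S$.*

Let $G_\tau(u)=\min\{(1-\tau)u,\ \tau(1-u)\}$. Comparing chords shows that every non-negative concave function $\phi$ on $(0,1)$ satisfies
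$$
\frac{G_\tau(u)}{\tau(1-\tau)}\,\phi(\tau)\ \le\ \phi(u)\ \le\ \max\Big\{\frac u\tau,\frac{1-u}{1-\tau}\Big\}\,\phi(\tau).\tag{2}
$$

The next lemma needs no model for $Y$. It combines a standard mixture representation of the pinball loss (see Ehm et al., 2016) with the subadditivity of variance and entropy.

**Lemma 2 (Averages over Levels).** *Let $F_y=\mathbb P(Y\le y\mid X)$. Then*
$$
V_u(S)=\int_{\mathbb R}\mathbb E\big[G_u(\mathbb E[F_y\mid X_{-S}])-G_u(F_y)\big]\,dy,\tag{3}
$$
$$
\int_0^1V_u(S)\,du=\frac12\int_{\mathbb R}\mathbb E\,\mathrm{Var}(F_y\mid X_{-S})\,dy.\tag{4}
$$
*Under Assumption 1, if $w(u)=1$ or $w(u)=1/(u+\delta)$ with $\delta>0$, then*
$$
\int_0^1V_u(S)\,w(u)\,du\le\sum_{j\in S}\int_0^1V_u(j)\,w(u)\,du.\tag{5}
$$

Both lemmas are proved in Appendix A.

## 3 Variable Importance under Heteroscedasticity

At a single level, independence of the covariates gives no analogue of (5).

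**Theorem 1 (Universality).** *Fix $\tau$ and $p$. Let $v$ be a set function on $[p]$ with $v(\emptyset)=0$ and $v(S)<v(T)$ whenever $S\subsetneq T$. There are Lipschitz functions $\mu$ and $\sigma>0$ on $[0,1]^p$ such that the model*
$$
X\sim\mathrm{Unif}[0,1]^p,\qquad Y\mid X\sim\mathcal N(\mu(X),\sigma(X)^2)
$$
*satisfies $V_\tau(S)=v(S)$ for every $S\subset[p]$.*

*Proof.* See Appendix B. When the signal is weak, the excess pinball risk is a squared error weighted by the conditional density. The weight acts as a change of measure, under which independent covariates can become strongly dependent. A secret-sharing construction then approximates $v$, and a fixed-point argument makes the match exact. ∎

**Remark 1.** These models satisfy Assumptions 1 and 2 of Nakamura and Shiraishi (2025). For $p\ge2$, they include models with $V_\tau([p])=1$ in which every proper subset has arbitrarily small importance. Single-covariate importances therefore bound neither groups nor Shapley values, however accurately they are estimated.

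## 4 Sharp Inequalities for Variable Importance

The construction in Theorem 1 uses a strongly varying noise scale. We now hold the scale fixed and leave $g$ unrestricted.

### 4.1 Increments and Shapley Values

For a noise law as in Assumption 2, define
$$
\Gamma_\tau=\sup_{0<u<1}\ \sup_{t\ne0}\ \frac{L_u(t)}{L_\tau(t)}.
$$

**Theorem 2 (Optimal Constants for Increments).** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\Gamma_\tau<\infty$, then for all disjoint $S,T$ and all $j$,*
$$
V_\tau(S\cup T)-V_\tau(S)\le\Gamma_\tau V_\tau(T),\qquad
\mathrm{Sh}_\tau(j)\le\frac{1+(p-1)\Gamma_\tau}{p}\,V_\tau(j).
$$

*(ii) For every such noise law and every $p\ge2$, neither constant can be reduced. If $\Gamma_\tau=\infty$, no finite constant works.*

*(iii) We always have $\Gamma_\tau\ge1/\tau_*$, with equality for log-concave noise.*

*Proof.* See Appendix C. Given a predictor that ignores $X_T$, we add an independent copy of the noise to it and take a quantile. Independence then cancels the linear term in the risk difference. ∎

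**Remark 2.** For a continuous positive density, letting $t\to0$ gives $\Gamma_\tau\ge\sup f/f(Q(\tau))$. For Student noise with $\nu>1$ degrees of freedom, this lower bound has order $\tau_*^{-1-1/\nu}$. Thus the value $1/\tau_*$ does not extend to heavy tails.

In additive models, log-concavity is the condition that restores the constant one.

**Proposition 1 (Additive Models).** *Suppose Assumptions 1 and 2 hold and $g(x)=\sum_jg_j(x_j)$. If the noise is log-concave, then*
$$
V_\tau(S\cup T)\le V_\tau(S)+V_\tau(T)
$$
*for all $\tau$ and all disjoint $S,T$. Conversely, if a continuous positive noise density has this property in every additive model, then it is log-concave.*

*Proof.* See Appendix C.4. ∎

### 4.2 Group Importance without Noise

For log-concave noise, summing the increments in Theorem 2 gives a group inequality with constant $1/\tau_*$. This is not optimal in the tails. We begin with the noise-free case, which is the usual setting of sensitivity analysis. Define
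$$
K_{\tau,k}=\frac1k\sum_{i=0}^{k-1}\tau_*^{-i/k},\qquad
K_\tau=\sup_kK_{\tau,k}=\lim_{k\to\infty}K_{\tau,k}=\frac{1-\tau_*}{\tau_*\log(1/\tau_*)}.
$$

**Theorem 3 (Sharp Efron–Stein Inequality for Quantiles).** *Suppose Assumption 1 holds and $Y=g(X)$ is integrable. For every $S$ of size $k\ge1$,*
$$
V_\tau(S)\le K_{\tau,k}\sum_{j\in S}V_\tau(j).
$$
*For every $\tau$ and $k$, equality is attained with both sides positive.*

*Proof.* See Appendix D. Formula (3) reduces the claim to an isoperimetric inequality for product measures, which we prove by induction on $k$. ∎

### 4.3 Group Importance with Log-Concave Noise

Theorem 3 does not transfer directly to noisy responses. Noise makes the cost of a small change in $g$ quadratic rather than linear, which can shrink the right side far more than the left. Nevertheless, almost the same constant works.

For $\tau_*<1/2$, let $\lambda>0$ and $\delta>0$ be determined by
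$$
\frac1\lambda-\frac1{e^\lambda-1}=\tau_*,\qquad \delta=\frac1{e^\lambda-1}.
$$
Set
$$
K_\tau^+=\frac{\tau_*(1-\tau_*)}{\lambda^{-2}\log\{\lambda(1+\delta)\}-(1-\tau_*)\delta},\qquad K^+_{1/2}=2.
$$

**Theorem 4 (Efron–Stein Inequality with Noise).** *Suppose Assumptions 1 and 2 hold.*

*(i) If the noise is log-concave, then for every $S$,*
$$
V_\tau(S)\le K^+_\tau\sum_{j\in S}V_\tau(j).
$$

*(ii) For any fixed noise law, no constant below $K_\tau$ is valid for all $p$ and $g$.*

*(iii) As $\tau_*\to0$, we have $K_\tau^+/K_\tau=1+O(\tau_*^{-2}e^{-1/\tau_*})$.*

*Proof.* Replacing $Y$ by $-Y$ exchanges $\tau$ and $1-\tau$, so assume $\tau\le1/2$.

(i) The quantity $1/\lambda-1/(e^\lambda-1)$ is the mean of the density proportional to $e^{-\lambda r}$ on $[0,1]$. It decreases continuously from $1/2$ to $0$, so $\lambda$ is well defined. Let $H$ have density $1/\{\lambda(u+\delta)\}$ on $(0,1)$. Since $(1+\delta)/\delta=e^\lambda$, this is a probability measure, and its mean is $1/\lambda-\delta=\tau$. For $\tau=1/2$, let $H$ be uniform.

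By Lemma 1, all the importance curves are concave. Applying (2), then (5), then Jensen's inequality gives
$$
\frac{\int G_\tau\,dH}{\tau(1-\tau)}\,V_\tau(S)
\le\int V_u(S)\,dH(u)
\le\sum_{j\in S}\int V_u(j)\,dH(u)
\le\sum_{j\in S}V_\tau(j).
$$
For $\tau=1/2$, we have $\int G_\tau\,dH=1/8$. Otherwise, using $\tau+\delta=1/\lambda$ and $\log\delta=\log(1+\delta)-\lambda$,
$$
\begin{aligned}
\int G_\tau\,dH
&=\frac{\tau(1+\delta)\log(1+\delta)+(1-\tau)\delta\log\delta-(\tau+\delta)\log(\tau+\delta)}{\lambda}\\
&=\lambda^{-2}\log\{\lambda(1+\delta)\}-(1-\tau)\delta .
\end{aligned}
$$

(ii) Multiply an extremal function from Theorem 3 by $M$. This multiplies every noise-free importance by $M$, while adding the noise changes each importance by at most $2\mathbb E|\varepsilon|$. Let $M\to\infty$ and then $k\to\infty$.

(iii) As $\tau\to0$, we have $\lambda\to\infty$ and $1/\tau-\lambda=\delta\lambda^2/(1-\lambda\delta)\to0$. Hence $\delta\sim e^{-1/\tau}$. The function $r^2\log(1/r)$ is Lipschitz on $(0,1)$, so the last display equals $\tau^2\log(1/\tau)+O(\delta)$. ∎

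The table compares the constants for log-concave noise.

| $\tau_*$ | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Groups, lower bound $K_\tau$ | 1.443 | 2.164 | 3.909 | 6.342 | 21.498 |
| Groups, upper bound $K_\tau^+$ | 2 | 2.344 | 3.913 | 6.342 | 21.498 |
| Increments, exact value $1/\tau_*$ | 2 | 4 | 10 | 20 | 100 |

**Remark 3.** The examples showing sharpness in Theorems 2–4 have uniform covariates. Since $V_\tau(S)$ is continuous in $g$ for the $L^1$ norm, restricting to Lipschitz functions $g$ does not improve the constants.

### 4.4 Theoretical Implications: Varying Scale and Screening with Forests

The next result connects Theorems 1 and 4. At a fixed level, the optimal constant grows linearly with the ratio of noise scales.

**Proposition 2 (Location–Scale Models).** *Suppose Assumption 1 holds and $Y=g(X)+\sigma(X)\varepsilon$. Let $\varepsilon$ be log-concave and independent of $X$, with $Q(\tau)=0$. If $\sigma>0$ and $\sup\sigma\le\kappa\inf\sigma$, then*
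$$
V_\tau(S)\le\frac{\kappa}{\tau_*}\sum_{j\in S}V_\tau(j).
$$
*No constant below $(\kappa+1)/2$ is possible, even for $p=2$.*

*Proof.* See Appendix E. ∎

We now return to forests. Let $\hat q$ and $\hat q_{-j}\in\mathcal G_{-\{j\}}$ be fitted on a training sample, and suppose $|\hat q_{-j}-\hat q|\le D$ for all $j$. For quantile regression forests, $D$ can be the range of the training responses. On an independent sample of size $n$, the estimator of Nakamura and Shiraishi (2025) is
$$
\hat V_\tau(j)=\frac1n\sum_{i=1}^n\big\{\rho_\tau(Y^{(i)}-\hat q_{-j}(X^{(i)}))-\rho_\tau(Y^{(i)}-\hat q(X^{(i)}))\big\}.
$$
Let $\mathcal E=\mathcal R_\tau(\hat q)-\inf_h\mathcal R_\tau(h)$ be the excess risk of the full forest.

**Proposition 3 (Simultaneous Screening Bound).** *Suppose Assumptions 1 and 2 hold with log-concave noise. For $\alpha\in(0,1)$, put*
$$
B_j=\hat V_\tau(j)+\mathcal E+D\sqrt{2\log(p/\alpha)/n}.
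$$
*With probability at least $1-\alpha$, simultaneously for all $S$ and $j$,*
$$
V_\tau(S)\le K_\tau^+\sum_{i\in S}B_i,\qquad \mathrm{Sh}_\tau(j)\le B_j/\tau_*.
$$

*Proof.* Given the training sample, $\hat V_\tau(j)$ has mean $\mathcal R_\tau(\hat q_{-j})-\mathcal R_\tau(\hat q)\ge V_\tau(j)-\mathcal E$. Its summands lie in $[-D,D]$. Hoeffding's inequality and a union bound give $V_\tau(j)\le B_j$ for all $j$ with probability at least $1-\alpha$. Apply Theorems 2 and 4. ∎

**Remark 4.** Thus $p+1$ forests control all $2^p$ groups, at any subsampling rate and with no accuracy condition on the restricted forests. The term $\mathcal E$ is not observed and must be bounded separately.

## 5 Discussion

### 5.1 The Price of Screening in the Tails

With independent covariates and homoscedastic log-concave noise, individually negligible covariates can be discarded together. The loss is bounded by a dimension-free multiple of their summed importances. This multiple is one for the mean, but about $21.5$ at the 99% quantile, even with Gaussian noise. Theorem 1 and Proposition 2 show that some control of the noise scale is also necessary.

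### 5.2 Relation to Isoperimetry and Dispersive Ordering

For an indicator response, $V_\tau(j)$ is an $h$-influence in the sense of Keller (2011), with $h=G_\tau$. At the median, the noise-free inequality with constant $2$ corresponds to the factor $1/2$ in the product theorem of Chung and Tetali (1998) for Cheeger constants. Theorem 3 replaces $2$ by the optimal value $1/\{k(2^{1/k}-1)\}$ and covers all levels. Its extremal sets are boxes and their complements, as in Bollobás and Leader (1991). Diskin and Samotij (2025) bound edge boundaries in general product graphs by an entropy argument. Their convex-minorant bound degenerates for the present profile as the factors grow, because $G_\tau(u)/u$ is bounded.

The concavity in Lemma 1 is a form of the connection between log-concavity and dispersive ordering found by Lewis and Thompson (1981), and Proposition 1 is a close relative of their characterization. The new step in Theorem 4 is to use this concavity to convert entropy subadditivity into an inequality at one quantile level.

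The closest precedent for Theorem 1 is due to Cover and Van Campenhout (1977). They realize every monotone ordering of Bayes errors using dependent Gaussian features. Theorem 1 prescribes the values themselves and keeps the covariates independent.

### 5.3 Future Directions

We have not closed the gap between $K_\tau$ and $K_\tau^+$. We conjecture that the noise-free constant $K_{\tau,k}$ is valid for every log-concave noise law and every group size. Dependent covariates also deserve study. The proof of Theorem 4(i) uses independence only through (5), so approximate versions of that inequality carry over directly (see Caputo et al., 2015, for approximate subadditivity of entropy). The optimal constants in that setting are open.

## A Proofs for Section 2

### A.1 Proof of Lemma 1 (Concavity)

Knight's identity (Knight, 1998) states that
$$
\rho_u(x-t)-\rho_u(x)=-t(u-\mathbf 1\{x\le0\})+\int_0^t(\mathbf 1\{x\le r\}-\mathbf 1\{x\le0\})\,dr.
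$$
Take $x=\varepsilon-Q(u)$ and average. The predictor $h+Q(u)$ then has conditional excess risk $L_u(h-g)$, which proves (1).

Suppose $f$ is log-concave. The map $u\mapsto F(Q(u)+r)$ is locally Lipschitz on $(0,1)$, with derivative $f(Q(u)+r)/f(Q(u))$ almost everywhere. By log-concavity, this ratio is non-increasing in $u$ for $r>0$ and non-decreasing for $r<0$. The map is therefore concave for $r>0$ and convex for $r<0$. It follows that
$$
L_u(t)=\int_0^t\{F(Q(u)+r)-u\}\,dr
$$
is concave in $u$ for either sign of $t$. By (1), $V_u(S)$ is an infimum of concave functions, so it is concave. ∎

We also record a fact about the ends of the support, valid under Assumption 2. If $F(z)=1$, then $z_+=\lim_{u\uparrow1}Q(u)$ is finite and $z\ge z_+$. Since $1-F(z+r)\le1-F(z_++r)$ for all $r$,
$$
\Lambda(z,t)\le\Lambda(z_+,t)=\lim_{u\uparrow1}L_u(t).\tag{6}
$$
If $F(z)=0$, the same argument gives $\Lambda(z,t)\le\lim_{u\downarrow0}L_u(t)$.

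### A.2 Proof of Lemma 2 (Averages over Levels)

For an integrable variable $Z$ with distribution function $F_Z$,
$$
\mathbb E\rho_u(Z-\theta)=(1-u)\int_{-\infty}^\theta F_Z(y)\,dy+u\int_\theta^\infty(1-F_Z(y))\,dy.
$$
A $u$-quantile $\theta$ selects the smaller integrand at each $y$. The minimum is therefore $\int G_u(F_Z(y))\,dy$. Applying this conditionally on $X_{-S}$ and on $X$ gives (3).

The integrand in (3) is non-negative by Jensen's inequality, so we may integrate in $u$ and exchange the integrals. Since $G_u(x)=\min(u,x)-ux$, the function $x\mapsto\int_0^1G_u(x)w(u)\,du$ has second derivative $-w(x)$. Up to an affine function, it equals $-x^2/2$ when $w=1$, and $-(x+\delta)\log(x+\delta)$ when $w(u)=1/(u+\delta)$. Affine terms cancel in (3). This gives (4) and
$$
\int_0^1\frac{V_u(S)}{u+\delta}\,du=\int_{\mathbb R}\mathbb E\,\mathrm{Ent}(F_y+\delta\mid X_{-S})\,dy,
$$
where $\mathrm{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$.

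For a bounded non-negative function $Z$ of independent variables,
$$
\mathrm{Var}(Z)\le\sum_j\mathbb E\,\mathrm{Var}(Z\mid X_{-j}),\qquad
\mathrm{Ent}(Z)\le\sum_j\mathbb E\,\mathrm{Ent}(Z\mid X_{-j})
$$
(Boucheron et al., 2013, Chapters 3 and 4). Apply these inequalities conditionally on $X_{-S}$ and integrate in $y$ to obtain (5). ∎

## B Proof of Theorem 1

**Step 1: The weak-signal limit.** For bounded functions $m$ and $w\ge0$, define
$$
W(S;m,w)=\inf_{h\in\mathcal G_{-S}}\mathbb E\big[w(X)(h(X)-m(X))^2\big].
$$
If $|m|\le M$, truncation restricts the infimum to $|h|\le M$. Hence, if $|m|,|m'|,w,w'\le M$,
$$
|W(S;m,w)-W(S;m',w')|\le4M^2\big(\mathbb E|m-m'|+\mathbb E|w-w'|\big).\tag{7}
$$

Let $\varepsilon$ have $\tau$-quantile zero and a density that is continuous at zero, with value $f_0>0$. For $w$ bounded away from zero, consider
$$
Y=Nm(X)+\sigma(X)\varepsilon,\qquad \sigma=\frac{N^2f_0}{2w}.\tag{8}
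$$
The predictor $Nh$ has conditional excess risk $\sigma L_\tau(N(h-m)/\sigma)$, and again we may assume $|h|\le M$. The argument of $L_\tau$ is $O(1/N)$, and $L_\tau(t)\sim f_0t^2/2$ as $t\to0$. The excess risk is therefore $w(h-m)^2(1+o(1))$, uniformly. Thus
$$
V_\tau(S)\to W(S;m,w)\qquad(N\to\infty),\tag{9}
$$
uniformly over $|m|\le M$.

**Step 2: Realizing a monotone function by $W$.** We adapt the secret-sharing scheme of Ito et al. (1987). Let $\mathcal U$ range over the non-empty families of non-empty subsets of $[p]$ that are closed under taking supersets. For a non-decreasing set function $a$ with $a(\emptyset)=0$, put
$$
c_{\mathcal U}(a)=\Big(\min_{S\in\mathcal U}a(S)-\max_{S\notin\mathcal U}a(S)\Big)_+.
$$
This is the length of $\{t\ge0:\{S:a(S)>t\}=\mathcal U\}$. It is continuous in $a$, and
$$
a(T)=\sum_{\mathcal U\ni T}c_{\mathcal U}(a).
$$

Use distinct binary digits of $X_j$ to define independent uniform signs $\xi_{j,S}$, one for each $S\ni j$. Let $C$ be the event that, for every non-empty $S$, the signs $\xi_{j,S}$ with $j\in S$ agree. Define
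$$
\chi_{\mathcal U}=\prod_{S\in\mathcal U}\xi_{\min S,\,S},\qquad
m_a=\sum_{\mathcal U}\sqrt{c_{\mathcal U}(a)}\,\chi_{\mathcal U},\qquad
w=\frac{\mathbf 1_C}{\mathbb P(C)}.
$$

Work under $\mathbb P(\cdot\mid C)$. The common values $\xi_S$ are independent uniform signs, so the $\chi_{\mathcal U}$ are orthonormal. The vector $X_{-T}$ determines the signs $\xi_S$ with $S\not\subset T$ and is independent of the others. There are two cases.

- If $T\notin\mathcal U$, no member of $\mathcal U$ is contained in $T$, so $X_{-T}$ determines $\chi_{\mathcal U}$.
- If $T\in\mathcal U$, then $\chi_{\mathcal U}$ contains the factor $\xi_T$ and has conditional mean zero given $X_{-T}$.

Consequently $W(T;m_a,w)=\sum_{\mathcal U\ni T}c_{\mathcal U}(a)=a(T)$.

**Step 3: Smoothing.** Choose $r>0$ so small that every member of
$$
\mathcal B=\Big\{a:\ a(\emptyset)=0,\ \max_S|a(S)-v(S)|\le r\Big\}
$$
is non-decreasing. Approximate the finitely many step functions $\chi_{\mathcal U}$ and $w$ in $L^1$ by Lipschitz functions with the same bounds, taking the approximation of $w$ strictly positive. Define $m_a$ from these approximations. By (7), they can be chosen so that $|W(S;m_a,w)-a(S)|\le r/2$ for all $S$ and all $a\in\mathcal B$.

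Let $\varepsilon$ be a standard normal variable minus its $\tau$-quantile, and let $V^a$ be the importance function of (8) with $m=m_a$. By (9), we can fix $N$ so large that $\max_S|V^a(S)-a(S)|\le r$ for all $a\in\mathcal B$.

**Step 4: Exact equality.** The map $a\mapsto V^a$ is continuous, because the pinball loss is Lipschitz. Thus $a\mapsto v+a-V^a$ maps the compact convex set $\mathcal B$ continuously into itself. Brouwer's theorem gives a fixed point, at which $V^a=v$. The corresponding model (8) is conditionally Gaussian, with Lipschitz mean and positive Lipschitz standard deviation. ∎

## C Proofs of Theorem 2 and Proposition 1

### C.1 The Upper Bound

Condition on the covariates outside $S\cup T$. The conditional model satisfies Assumptions 1 and 2, and each of $V_\tau(S)$, $V_\tau(T)$ and $V_\tau(S\cup T)$ is the average of its conditional version. We may therefore assume $S\cup T=[p]$.

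Let $h$ be an integrable function of $X_S$. By continuity of $F$, there is a constant $\theta$ with $\mathbb EF(\theta-h)=\tau$. Let $b$ be a conditional $\tau$-quantile of $Y$ given $X_T$. It is integrable and independent of $h$, so
$$
\mathbb E\big[(\theta-b)\{F(\theta-h)-\tau\}\big]=0.
$$
Given $X$, the risk of predicting $y$ has derivative $F(y-g)-\tau$. Writing $z=\theta-h$, we obtain
$$
\begin{aligned}
V_\tau(S\cup T)-V_\tau(S)
&\le\mathcal R_\tau(\theta)-\mathcal R_\tau(b)\\
&=\mathbb E\int_b^\theta\{F(y-g)-\tau\}\,dy\\
&=\mathbb E\int_b^\theta\{F(y-g)-F(z)\}\,dy\\
&=\mathbb E\big[\Lambda(z,h-g)-\Lambda(z,b-g-z)\big].
\end{aligned}
$$
Since $\Lambda\ge0$,
$$
V_\tau(S\cup T)-V_\tau(S)\le\mathbb E\,\Lambda(\theta-h,\,h-g).\tag{10}
$$

The definition of $\Gamma_\tau$ and (6) give $\Lambda(z,t)\le\Gamma_\tau L_\tau(t)$ for all real $z,t$. Taking the infimum over $h$ and using (1) proves the first inequality in (i).

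In a random ordering, $j$ comes first with probability $1/p$, and its increment is then $V_\tau(j)$. All its other increments are at most $\Gamma_\tau V_\tau(j)$. This proves the second inequality.

### C.2 Optimality

Fix $u\in(0,1)$ and $t\ne0$. For $\gamma\in(0,1)$, put
$$
\Delta_u(\gamma)=\min_r\{(1-\gamma)L_u(r)+\gamma L_u(r+t)\}.
$$
Taking $r=0$ gives $\Delta_u(\gamma)\le\gamma L_u(t)$. A minimizer $r_\gamma$ therefore satisfies $L_u(r_\gamma)\to0$, and hence $r_\gamma\to0$, as $\gamma\to0$. Since $\Delta_u(\gamma)\ge\gamma L_u(r_\gamma+t)$,
$$
\Delta_u(\gamma)/\gamma\to L_u(t).\tag{11}
$$

Let $X$ be uniform on $[0,1]^p$, let $Z=(X_2+\dots+X_p)\bmod1$, and put $\pi=\tau_*/2$. Partition $[0,1)$ into intervals $I_-,I_0,I_+$ of lengths $\tau-\pi u$, $\pi$ and $1-\tau-\pi(1-u)$. Define
$$
g(X)=\begin{cases}-M,&Z\in I_-,\\ -t\,\mathbf 1\{X_1\le\gamma\},&Z\in I_0,\\ M,&Z\in I_+.\end{cases}
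$$
By (1), $V_\tau(1)=\pi\Delta_\tau(\gamma)$.

Let $S\subset\{2,\dots,p\}$ be non-empty, so that $Z$ is independent of $X_{-S}$. Given $X_{-S}$, the risk of predicting $Q(u)+r$ depends only on $r$ and $i=\mathbf 1\{X_1\le\gamma\}$. Call it $\phi_i(r)$, after subtracting a constant so that $\phi_i(-it)=0$. Then
$$
V_\tau(S\cup\{1\})-V_\tau(S)=\min\{(1-\gamma)\phi_0+\gamma\phi_1\}-(1-\gamma)\min\phi_0-\gamma\min\phi_1.
$$
As $M\to\infty$,
$$
\phi_i'(r)\to(\tau-\pi u)+\pi F(Q(u)+r+it)-\tau=\pi L_u'(r+it).
$$
By bounded convergence, $\phi_i(r)\to\pi L_u(r+it)$. Minima of convex functions on $\mathbb R$ converge when the pointwise limit is finite and coercive. The increment therefore tends to $\pi\Delta_u(\gamma)$.

Now let $\gamma\to0$. By (11), the ratio of the increment to $V_\tau(1)$ tends to $L_u(t)/L_\tau(t)$, simultaneously for all non-empty $S$. Taking the supremum over $u$ and $t$ proves (ii) for both constants.

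### C.3 Evaluation of the Constant

The ratio $L_u(t)/|t|$ tends to $u$ as $t\to-\infty$ and to $1-u$ as $t\to\infty$. Hence
$$
\Gamma_\tau\ge\sup_{0<u<1}\max\Big\{\frac u\tau,\frac{1-u}{1-\tau}\Big\}=\frac1{\tau_*}.
$$
For log-concave noise, Lemma 1 and the upper bound in (2) give the reverse inequality. This proves Theorem 2. ∎

### C.4 Proof of Proposition 1

Suppose the noise is log-concave, and again assume $S\cup T=[p]$. Extend the bounded concave function $u\mapsto L_u(t)$ continuously to $[0,1]$. By (6) and Jensen's inequality, for each fixed $t$,
$$
\mathbb E\,\Lambda(\theta-h,t)\le\mathbb E\,L_{F(\theta-h)}(t)\le L_\tau(t).
$$
In (10), take $h=c+\sum_{j\in S}g_j(X_j)$. Then $h-g=c-\sum_{j\in T}g_j(X_j)$ is independent of $h$, so the right side of (10) is at most $\mathbb EL_\tau(h-g)$. Its infimum over $c$ is $V_\tau(T)$.

For the converse, fix $u_0,u_1\in(0,1)$ and put $\tau=(u_0+u_1)/2$. Take uniform covariates. Let $g_1(X_1)=-t\mathbf 1\{X_1\le\gamma\}$, and let $g_2(X_2)$ equal $-Q(u_0)$ or $-Q(u_1)$ with equal probabilities.

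The difference $V_\tau(\{1,2\})-V_\tau(2)$ is the importance of $X_1$ in the location model with noise $g_2(X_2)+\varepsilon$. This noise has $\tau$-quantile zero and excess risk function $(L_{u_0}+L_{u_1})/2$. Subadditivity and (11) therefore give
$$
\tfrac12\{L_{u_0}(t)+L_{u_1}(t)\}\le L_\tau(t).
$$
Divide by $t^2/2$ and let $t\to0$. The continuous function $I=f\circ Q$ is then midpoint concave, and hence concave. Finally, $\log f=\log I(F)$ is locally Lipschitz, and its derivative $I'(F)$ is non-increasing. Thus $f$ is log-concave. ∎

## D Proof of Theorem 3

### D.1 An Isoperimetric Inequality

For $u\in[0,1]$, with the convention $0^0=1$, define
$$
a_k(u)=\tau k\,(u^{1-1/k}-u),\qquad
b_k(u)=(1-\tau)k\,\{(1-u)^{1-1/k}-(1-u)\},
$$
and put $J_k=\min(a_k,b_k)$. These functions are non-negative and concave. They are non-increasing in $k$, because
$$
k(u^{-1/k}-1)=\int_0^{\log(1/u)}e^{r/k}\,dr.
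$$
Also $J_1=G_\tau$ and $J_k(0)=J_k(1)=0$.

**Lemma 3 (Isoperimetry).** *For independent $X_1,\dots,X_k$ and any event $A$ determined by them,*
$$
\sum_{j=1}^k\mathbb E\,G_\tau(\mathbb P(A\mid X_{-j}))\ge J_k(\mathbb P(A)).
$$

*Proof.* For $k=1$ this is an equality. Let $k\ge2$ and $u=\mathbb P(A)$. We may assume $0<u<1$.

**Step 1: Removing one coordinate.** Put
$$
U=\mathbb P(A\mid X_k),\qquad B=\{\mathbb P(A\mid X_{-k})>\tau\},\qquad\theta=\mathbb P(B).
$$
Given $X_k$, the events $A$ and $B$ have probabilities $U$ and $\theta$. Therefore
$$
\mathbb E\,G_\tau(\mathbb P(A\mid X_{-k}))=\tau\,\mathbb P(B\setminus A)+(1-\tau)\,\mathbb P(A\setminus B)\ge\mathbb E\,c(U),
$$
where $c(x)=\tau(\theta-x)_++(1-\tau)(x-\theta)_+$. The induction hypothesis, applied given $X_k$, bounds the sum of the other $k-1$ terms from below by $\mathbb EJ_{k-1}(U)$. With $\Psi=J_{k-1}+c$, it remains to show that
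$$
\mathbb E\Psi(U)\ge J_k(u).
$$

**Step 2: Reduction to two points.** The function $\Psi$ is concave on $[0,\theta]$ and on $[\theta,1]$. Spreading $U$ to the endpoints of these intervals, while preserving its mean $u$, cannot increase $\mathbb E\Psi(U)$. The laws on $\{0,\theta,1\}$ with mean $u$ form a segment, whose endpoints charge at most two points. By linearity it suffices to check these endpoints.

**Step 3: The three cases.** If the law is supported on $\{0,1\}$, then
$$
\mathbb E\Psi(U)=\theta\,\tau(1-u)+(1-\theta)(1-\tau)u\ge J_1(u)\ge J_k(u).
$$

If it is supported on $\{0,\theta\}$, then $\theta\ge u$ and
$$
\mathbb E\Psi(U)=\tau(\theta-u)+\frac u\theta J_{k-1}(\theta).
$$
We bound this expression for each of the two branches of $J_{k-1}$. For $a_{k-1}$, the inequality of arithmetic and geometric means gives
$$
\tau(\theta-u)+\frac u\theta a_{k-1}(\theta)
=\tau\{\theta+(k-1)u\theta^{-1/(k-1)}-ku\}\ge a_k(u).
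$$
For $b_{k-1}$, recall that when $0\le\nu<1$,
$$
(1-\theta)^\nu=1-\nu\theta-\sum_{i\ge2}d_i\theta^i\qquad\text{with all }d_i\ge0.
$$
Taking $\nu=1-1/(k-1)$ shows that $b_{k-1}(\theta)/\theta$ is concave on $(0,1]$. So $\tau(\theta-u)+u\,b_{k-1}(\theta)/\theta$ is minimized over $\theta\in[u,1]$ at an endpoint. It equals $b_{k-1}(u)$ at $\theta=u$, and is at least $a_1(u)$ at $\theta=1$. Both values are at least $J_k(u)$.

The case of support $\{\theta,1\}$ follows by replacing $(u,\theta,\tau)$ with $(1-u,1-\theta,1-\tau)$, which exchanges the two branches. ∎

### D.2 Conclusion and the Case of Equality

Conditioning on $X_{-S}$ reduces the theorem to $S=[p]$ and $k=p$. Let $A_y=\{g(X)\le y\}$. Since $G_\tau$ vanishes at $0$ and $1$, formula (3) reads
$$
V_\tau(S)=\int G_\tau(\mathbb P(A_y))\,dy,\qquad
V_\tau(j)=\int\mathbb E\,G_\tau(\mathbb P(A_y\mid X_{-j}))\,dy.
$$
Apply (2) to $J_k$, and then Lemma 3 to each $A_y$. This gives
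$$
V_\tau(S)\le\frac{\tau(1-\tau)}{J_k(\tau)}\int J_k(\mathbb P(A_y))\,dy\le\frac{\tau(1-\tau)}{J_k(\tau)}\sum_{j\in S}V_\tau(j).
$$
Now
$$
\frac{\tau(1-\tau)}{a_k(\tau)}=\frac{\tau^{-1}-1}{k(\tau^{-1/k}-1)}=\frac1k\sum_{i=0}^{k-1}\tau^{-i/k}.
$$
The ratio for $b_k$ is the same with $1-\tau$ in place of $\tau$. The larger of the two is $K_{\tau,k}$.

For equality when $\tau\le1/2$, take $X$ uniform and $g(X)=\mathbf 1\{\max_jX_j>\tau^{1/k}\}$. Then $V_\tau(S)=\tau(1-\tau)$, and
$$
V_\tau(j)=\tau^{(k-1)/k}\,G_\tau(\tau^{1/k})=\frac{a_k(\tau)}k.
$$
For $\tau>1/2$, use the negative of the example for $1-\tau$. ∎

## E Proof of Proposition 2

**Step 1: Comparison with location models.** Let $V_u^s$ denote importance in the model $g(X)+s\varepsilon$, and put $s=\inf\sigma$. Since $Q(\tau)=0$,
$$
V_\tau(S)=\inf_{h\in\mathcal G_{-S}}\mathbb E\big[\sigma L_\tau((h-g)/\sigma)\big].
$$
Convexity and $L_\tau(0)=0$ imply that $\sigma L_\tau(t/\sigma)$ is non-increasing in $\sigma$. Hence $V_\tau^{\kappa s}\le V_\tau\le V^s_\tau$.

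**Step 2: Changing the scale.** Put $\bar V^s(S)=\int_0^1V_u^s(S)\,du$. Let $g'$ be $g(X)$ with $X_S$ replaced by an independent copy. By (4),
$$
\bar V^s(S)=\frac s4\,\mathbb E\,\omega\Big(\frac{g-g'}s\Big),\qquad
\omega(t)=\int\{F(y+t)-F(y)\}^2\,dy.
$$
If $d$ is the density of the difference of two independent copies of $\varepsilon$, then
$$
\omega(t)=t^2\int_0^1\!\!\int_0^1d(t(r-r'))\,dr\,dr'.
$$
The density $d$ is symmetric and log-concave, so $\omega(t)/t^2$ is non-increasing in $|t|$. Thus $\omega(\kappa t)\le\kappa^2\omega(t)$, which gives $\bar V^s\le\kappa\bar V^{\kappa s}$.

**Step 3: Combining the bounds.** By Lemma 1, we may integrate the lower bound in (2) to get $V^s_\tau\le2\bar V^s$. Jensen's inequality and the upper bound in (2) give $\bar V^{\kappa s}\le V_{1/2}^{\kappa s}\le V_\tau^{\kappa s}/(2\tau_*)$. Together with (5),
$$
V_\tau(S)\le2\kappa\bar V^{\kappa s}(S)\le2\kappa\sum_{j\in S}\bar V^{\kappa s}(j)\le\frac\kappa{\tau_*}\sum_{j\in S}V_\tau(j).
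$$

**Step 4: The lower bound.** Let $X_1,X_2$ be independent uniform signs and let $m=X_1+X_2$. Let $w=\kappa$ when $X_1=X_2$, and $w=1$ otherwise. Direct minimization gives
$$
W(\{1,2\};m,w)=2\kappa,\qquad W(\{1\};m,w)=W(\{2\};m,w)=\frac{2\kappa}{\kappa+1}.
$$
Model (8) has scale ratio $\kappa$. By (9), its ratio $V_\tau(\{1,2\})/\{V_\tau(1)+V_\tau(2)\}$ tends to $(\kappa+1)/2$. ∎
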